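# The Price of Robustness to Correlated Tastes in Bandit Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recommending $k$ of $n$ articles so that a user clicks on at least one. If article relevances are independent, regret linear in $n$ and logarithmic in the horizon $T$ is attainable. We determine the extra regret, on such instances, of also securing a fraction $\alpha$ of the optimum under arbitrary correlations, up to a small expected shortfall. Let $\alpha\in(1-1/e,1)$ avoid a discrete set of thresholds, let $k$ be large, and let $n\ge k^2$. As $T\to\infty$, the worst-case price is $\Theta((n/k)^r\log T)$ if all clicks are seen. It is $\Theta((n^r/k)\log T)$ if only the first click is seen, and $\Theta(n^r\log T)$ if we only learn whether the user clicked. The exponent $r=r(\alpha)$ is set by a higher-order correlation gap and is always odd. It equals 3 between $1-1/e$ and $1-1/e^2$, and then passes through $5,7,\dots$.

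## 1 Introduction

A recommender with a few slots and a large catalog can cheaply learn how often each article is clicked. Learning which articles appeal to the same people is far more expensive. It is therefore tempting to treat relevances as independent and display the most popular articles. A cautious designer would like to keep the speed of this method when independence holds, and still have a guarantee when it fails.

Kohli, Salek, and Stoddard (2013) argued that their Independent Bandit Algorithm (IBA) does both. On independent instances its regret is $O(kn\log T)$, with a gap-dependent constant. Their Theorem 1 invokes the correlation gap to assert that IBA also earns a $1-1/e$ fraction of the optimum on every instance. That assertion is false, as a short example will show. The underlying question remains: how strong a guarantee can be combined with fast learning?

### 1.1 Our Contributions

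Our main result is a lower bound for all algorithms, whatever their running time. We define thresholds $\gamma_r$, the correlation gaps of $r$-wise independent relevances. Suppose $r\ge2$, $\gamma_{r-1}<\alpha<\gamma_r$, $k$ is large in terms of $\alpha$, and $n\ge k^2$. An algorithm whose expected shortfall below $\alpha$ times the optimum is always $O(T^{3/4})$ has regret $\Omega(\Phi\log T)$ on some independent instance, where $\Phi$ depends on the feedback:

| Feedback | All clicks | First click | One bit |
|---|---|---|---|
| $\Phi$ | $(n/k)^r$ | $n^r/k$ | $n^r$ |

These are the feedback used by IBA, the feedback used by ranked bandits, and the set-level feedback that Kohli et al. propose for future work. If only the expected reward is guaranteed, as in their theorem, the lower bound is $\Omega(\min\{T,\Phi\})$.

Our second result matches the $\Phi\log T$ bound in all three models. Any learner can be given the guarantee, while its regret on independent instances is at most doubled and increased by $O((n+\Phi)\log T)$ for large $T$. The construction uses the horizon and is not computationally efficient.

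Finally, we show that $\gamma_1=\gamma_2=1-1/e$ and $\gamma_3=\gamma_4=1-1/e^2$, and that exactly the odd exponents occur. Thus $1-1/e$ is the largest constant compatible, for all $k$, with regret linear in $n$. Any larger constant makes the regret at least cubic in $n$ once $k$ is large.

## 2 Previous Work

Radlinski, Kleinberg, and Joachims (2008) obtain the factor $1-1/e$ for arbitrary users from first clicks. Pasteris et al. (2024) obtain it from one bit, with additive loss $\tilde O(\sqrt{knT})$. For independent relevances, Kveton et al. (2015) give logarithmic regret that is linear in $n$.

The familiar barriers at $1-1/e$ do not settle our question. That of Feige (1998) is computational. The query bound of Nemhauser and Wolsey (1978) and the regret bounds of Tajdini, Jain, and Jamieson (2024) concern general submodular functions, which need not arise from a population of users.

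The closest work is that of Simchowitz, Jamieson, and Recht (2016). They hide a $(k-1)$-wise independent set among independent articles and force the learner to examine all $\binom nk$ sets. Their hidden set has an advantage exponentially small in $k$, so it is no obstacle to a fixed factor $\alpha<1$. They ask whether low-order statistics can replace exhaustive search on favorable instances. We borrow their planting idea, and answer this question for approximate guarantees on independent instances.

We use the duality between moment problems and polynomials from Prékopa (1988), Benjamini, Gurel-Gurevich, and Peled (2012), and Peled, Yadin, and Yehudayoff (2011). Ramachandra and Natarajan (2023) give the exact union bound under pairwise independence, from which $\gamma_2$ can also be derived. Our change of measure follows Lai and Robbins (1985). The balance rule in our algorithm is adapted from conservative bandits (Wu et al. 2016).

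## 3 Problem Formalization

In round $t$ a user $X^t\in\{0,1\}^n$ is drawn i.i.d. from an unknown distribution $D$. The learner displays an ordered list $S^t$ of at most $k$ articles. Let
$$f(S)=\Pr[X_a=1\text{ for some }a\in S],\qquad \mathrm{opt}=\max_{|S|\le k}f(S).$$
With *all clicks* the learner sees $X^t_a$ for every $a\in S^t$. With *first click* it sees the first relevant article in the list, if any. With *one bit* it sees only whether some displayed article was relevant.

Write $p_a=E[X_a]$, $x^A=\prod_{a\in A}x_a$ and $p^A=\prod_{a\in A}p_a$. Let $D^I$ be the product distribution with the marginals of $D$, and $f^I$ its value function. We call $D$ *independent* if $D=D^I$. The correlation gap of Agrawal et al. (2010) takes a simple form here:
$$f^I(S)\ge 1-e^{-\sum_{a\in S}p_a}\ge 1-e^{-f(S)}\ge(1-1/e)f(S).\tag{1}$$

We need its higher-order analogue. Let $N_\lambda$ be Poisson with mean $\lambda$ and mass function $\pi_\lambda$. A polynomial $q$ is *admissible* if $q(j)\ge\mathbf 1[j>0]$ for all integers $j\ge0$. Define
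$$u_r(\lambda)=\inf\{E\,q(N_\lambda): q\text{ admissible},\ \deg q\le r\},\qquad
\gamma_r=\inf_{\lambda>0}\frac{1-e^{-\lambda}}{u_r(\lambda)}.$$
Since $q=1$ is admissible, $u_r\le1$. Two observations will be used repeatedly.

*Normalization.* If $q$ is admissible with mean below 1, then $0\le q(0)<1$. The polynomial $1+(q-1)/(1-q(0))$ is admissible, vanishes at 0, and has no larger mean.

*Compactness.* Suppose $\deg q_i\le r$ and $q_i(j)\ge\mathbf 1[j>0]$ for $j\le m_i$, where $m_i\to\infty$ or $m_i=\infty$. Suppose also that $\lambda_i\to\lambda>0$ and $\sum_{j\le m_i}\pi_{\lambda_i}(j)q_i(j)\to y<\infty$. Then the values $q_i(0),\dots,q_i(r)$ are bounded. A subsequence therefore converges to an admissible $q$, and Fatou's lemma gives $E\,q(N_\lambda)\le y$.

A *certificate* for $S$ is a polynomial $Q(x)=\sum_{A\subseteq S,\,1\le|A|\le r}c_Ax^A$ with $Q(x)\ge\max_{a\in S}x_a$ on $\{0,1\}^n$. Its mean bounds $f(S)$ from above under every $D$.

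**Lemma 1.** *For $0<\beta<\gamma_r$ there is an integer $K=K(\beta,r)\ge1$ with the following property. If $D$ is independent and $f(S)\le\beta$, then $S$ has a certificate with all $|c_A|\le K$ and $E\,Q(X)\le f(S)/\beta$.*

*Proof.* Put $\lambda_a=-\ln(1-p_a)$ and $\lambda=\sum_{a\in S}\lambda_a$. Then $f(S)=1-e^{-\lambda}$ and $\lambda\le\Lambda:=-\ln(1-\beta)$.

We first choose an admissible $q$ of degree at most $r$ with $q(0)=0$ and mean at most $(1-e^{-\lambda})/\beta$. On some interval $[0,\lambda_0]$ we can take $q(j)=j$. At each point of $[\lambda_0,\Lambda]$, the definition of $\gamma_r$ and normalization give such a $q$ with strict inequality, and this $q$ also works nearby. Hence finitely many polynomials serve all of $[0,\Lambda]$.

Let $V_a$ be independent Poisson variables with parameters $\lambda_a$, conditioned to be positive. Take $V_a=1$ if $\lambda_a=0$. Set
$$Q(x)=E\,q\Big(\sum_{a\in S}x_aV_a\Big).\tag{2}$$
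This is a certificate. Its mean is $E\,q(N_\lambda)$, because $X_aV_a$ is Poisson with mean $\lambda_a$. By Möbius inversion, $c_A$ is a signed sum of at most $2^r$ values of $Q$, each involving at most $r$ of the $V_a$. These values are bounded in terms of $\beta$ and $r$. □

**Lemma 2.** *Let $\rho<u_s(\lambda)$. There are $K$ and $k_0$ such that, for $k\ge k_0$ and $p=1-e^{-\lambda/k}$, some distribution on $\{0,1\}^k$ has these properties:*

- *Its density $h$ with respect to $\mathrm{Ber}(p)^k$ lies in $[1/K,K]$.*
- *Any $s$ coordinates are independent $\mathrm{Ber}(p)$ variables.*
- *Some coordinate is 1 with probability at least $\rho$.*

*Proof.* Maximize $\sum_{j>0}\mu(j)$ over $\mu\ge0$ on $\{0,\dots,m\}$, subject to $\sum_{j\le m}(\mu(j)-\pi_\lambda(j))j^i=0$ for $0\le i\le s$. The dual program minimizes $\sum_{j\le m}\pi_\lambda(j)q(j)$ over $\deg q\le s$, subject to $q(j)\ge\mathbf 1[j>0]$ for $j\le m$. By compactness, the value exceeds $\rho$ for some $m$.

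Fix this $m$ and an optimal $\mu$. Its total mass is at most 1, so $1-\mu(0)>\rho$. Let $\nu$ be $\mu-\pi_\lambda$ on $\{0,\dots,m\}$ and zero elsewhere, scaled by a factor slightly below 1. Then $\nu>-\pi_\lambda$ and $1-e^{-\lambda}-\nu(0)\ge\rho$.

Let $b_k$ be the mass function of $\mathrm{Bin}(k,p)$, and put $h(x)=1+\nu(|x|)/b_k(|x|)$. Since $b_k\to\pi_\lambda$ pointwise and $b_k(0)=e^{-\lambda}$, the first and third properties hold for large $k$. Given $|x|=j$, the mean of $x^A$ is a polynomial of degree $|A|$ in $j$. So $\nu$ leaves all moments of order at most $s$ unchanged. □

Applying (2) to an arbitrary admissible $q$ shows that $r$-wise independent relevances satisfy
$$f(S)\le u_r(\lambda)\quad\text{when } f^I(S)=1-e^{-\lambda}.\tag{3}$$
Together with Lemma 2, this shows that $\gamma_r$ is the best constant that can replace $1-1/e$ in $f^I(S)\ge(1-1/e)f(S)$ under $r$-wise independence.

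## 4 The Online Problem

Algorithms may know $T$. We measure their *regret* and their *shortfall*:
$$\mathrm{Reg}(T)=E\sum_{t=1}^T\big(\mathrm{opt}-f(S^t)\big),\qquad
\mathrm{Short}_\alpha(T)=E\Big(\alpha T\,\mathrm{opt}-\sum_{t=1}^Tf(S^t)\Big)_+ .$$
An algorithm is *$\alpha$-robust* if $\mathrm{Short}_\alpha(T)=O(T^{3/4})$ for every $D$. The hidden constant may depend on $D$, $n$ and $k$. Any exponent in $(0,1)$ would give the same results. The positive part stops lucky runs from compensating for failed ones.

### 4.1 Independent Bandit Approach

IBA runs one copy of UCB1 per slot. Each copy chooses among the articles not taken by earlier slots and is rewarded whenever its article is clicked.

Suppose $k$ articles have strictly larger marginals than all the others. Every slot always has one of them available. Another article is therefore chosen only if its index is at least that of one of these $k$. The UCB1 argument of Auer, Cesa-Bianchi, and Fischer (2002), with a union bound over the $k$ articles, limits such choices to $O(\log T)$ per slot and article in expectation.

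Now take $k\ge4$ equally likely user types and $2k$ articles. Each type has one article relevant to it alone. The other $k$ articles are all relevant to exactly types 1 and 2. IBA settles on the latter, so its average reward tends to $2/k$, while $\mathrm{opt}=1$. This contradicts Theorem 1 of Kohli et al. Their proof needs a lower bound on $f$ in terms of $f^I$, whereas (1) gives an upper bound.

### 4.2 A Lower Bound for Every Approach

Recall that $\Phi$ is $(n/k)^r$, $n^r/k$ or $n^r$, according to the feedback.

**Theorem 1.** *Let $r\ge2$ and $\gamma_{r-1}<\alpha\le1$. There are $c>0$ and $k_0$, depending only on $\alpha$ and $r$, such that for $k\ge k_0$ and $n\ge k^2$ some independent $D_0$ has the following properties.*

*(a) Every $\alpha$-robust algorithm has $\mathrm{Reg}(T)\ge c\,\Phi\ln T$ on $D_0$ for all large $T$.*

*(b) For any $T$, an algorithm satisfying $E\sum_tf(S^t)\ge\alpha T\,\mathrm{opt}-cT$ on every $D$ has $\mathrm{Reg}(T)\ge c\min\{T,\Phi\}$ on $D_0$.*

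*Proof.* We hide a good set among slightly inferior articles. We then show that a unit of regret buys only $O(1/\Phi)$ information about whether it is there. Hidden constants depend only on $\alpha$ and $r$ unless stated otherwise.

**The instances.** Since $\alpha>\gamma_{r-1}$, we can choose $0<\lambda<\lambda'$ and $\rho<u_{r-1}(\lambda)$ with
$$g:=\alpha\rho-(1-e^{-\lambda'})>0.$$
Take $p$, $h$ and $K$ from Lemma 2 with $s=r-1$, and assume $k\ge2$. Note that $p\le\lambda/k$ and $n-k\ge n/2\ge k$.

In $D_0$ there are $k$ *head* articles with marginal $1-e^{-\lambda'/k}$ and $n-k$ *tail* articles with marginal $p$. For a tuple $R$ of $k$ distinct tail articles, let $D_R$ have density $h(x_R)$ with respect to $D_0$. Its optimum is at least $\rho$.

Let $j(S)$ count the tail articles in $S$, and put $W=\sum_tj(S^t)/k\in[0,T]$. Under $D_0$, a list with $j$ tail articles loses at least $e^{-\lambda'}(e^{(\lambda'-\lambda)j/k}-1)$. Hence
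$$\mathrm{Reg}(T)\ge e^{-\lambda'}(\lambda'-\lambda)\,E_0W.\tag{4}$$
Under $D_R$, a union bound gives $f(S)\le1-e^{-\lambda'}+j(S)Kp$. Hence
$$\alpha T\,\mathrm{opt}-\sum_tf(S^t)\ge gT-K\lambda W.\tag{5}$$

**Information in one round.** Fix a list $S$ with $j$ tail articles. Let $Y$ be the likelihood ratio of the feedback under $D_R$ against $D_0$, and put $\chi^2=E_0(Y-1)^2$. We have $Y\ge1/K$ and $-\ln y\le-(y-1)+(y-1)^2/y$. So the Kullback–Leibler divergence $E_0[-\ln Y]$ is at most $K\chi^2$. We claim that, averaged over uniform $R$,
$$\operatorname{avg}_R\chi^2=O\Big(\frac{j}{k\,\Phi}\Big).\tag{6}$$
This is trivial for $j=0$, so let $j\ge1$.

*All clicks.* Expand $h$ in the orthonormal $p$-biased Fourier basis. The coefficients with $1\le|A|<r$ vanish, and $\sum_A\hat h(A)^2=E\,h^2\le K$. The quantity $\chi^2$ is the sum of $\hat h(A)^2$ over the nonempty $A$ that $R$ maps into $S$. For $|A|\ge r$ this happens with probability at most $(2j/n)^r$. This proves (6).

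For the other two models, put $i=|S\cap R|$. Grouping pairs of $r$-subsets of $S\cap R$ by the size $l$ of their union gives
$$\operatorname{avg}_R\binom ir^2=O\Big(\sum_{l=r}^{2r}(2jk/n)^l\Big)=O\big((jk/n)^r\big),\tag{7}$$
where we used $n\ge k^2$.

By Bonferroni's inequalities, $\prod_{a\le l}(1-x_a)$ differs from its terms of degree below $d$ by at most $\sum_{A\subseteq[l],|A|=d}x^A$. Also $|h-1|\le K$, and $h-1$ is orthogonal to polynomials of degree below $r$. Taking $d=r$ and $d=r-1$ gives, under $\mathrm{Ber}(p)^k$,
$$\Big|E\,(h-1)\prod_{a\le l}(1-x_a)\Big|\le K\binom lrp^r,\qquad
\Big|E\,(h-1)\,x_{l+1}\prod_{a\le l}(1-x_a)\Big|\le K\binom l{r-1}p^r.\tag{8}$$

*First click.* Articles outside $R$ are independent of those in $R$, and $(1-p)^l\ge e^{-\lambda}$ for $l\le k$. If there is no click, or the first click is outside $R$, then (8) gives $|Y-1|=O(\binom irp^r)$. Each of the other $i$ outcomes has probability at most $p$, and there $|Y-1|=O(\binom{i-1}{r-1}p^{r-1})$. Since $i\binom{i-1}{r-1}=r\binom ir$, we get $\chi^2=O(\binom ir^2k^{1-2r})$. By (7), its average is $O((j/k)^r\,k/n^r)$.

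*One bit.* By (8), the click probability changes by at most $K\binom irp^r$. Under $D_0$, a click has probability $\Omega(j/k)$ and no click has probability at least $e^{-\lambda'}$. So $\chi^2=O((k/j)\binom ir^2k^{-2r})$, with average $O((j/k)^{r-1}n^{-r})$. Since $r\ge2$, this completes the proof of (6).

**Change of measure.** Let $\mathbb P_0$ and $\mathbb P_R$ be the laws of the whole interaction. By the chain rule and (6), some $R$ satisfies
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_R)=O(E_0W/\Phi).\tag{9}$$
Put $\delta=g/(4K\lambda)$. If $E_0W\ge\delta T$, then (4) gives regret $\Omega(T)$ and both parts follow. So assume $E_0W<\delta T$.

For (a), the event $\{W\le2\delta T\}$ has $\mathbb P_0$-probability at least $1/2$. On this event the left side of (5) is at least $gT/2$. Robustness therefore bounds its $\mathbb P_R$-probability by $C'T^{-1/4}$, where one constant $C'\ge1$, independent of $T$, serves all the finitely many $R$. By data processing, the divergence in (9) is at least $\frac18\ln T-\ln(2C')$. Now apply (9) and (4).

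For (b), take $c\le g/2$. Then (5) gives $E_RW\ge2\delta T$. The two laws are thus at total variation distance at least $\delta$, and Pinsker's inequality makes the divergence at least $2\delta^2$. Again apply (9) and (4). □

For fixed $k$, the instance $D_0$ is easy if robustness is not required. Showing each article alone $O(\log(nT))$ times identifies the head, in any of the feedback models.

### 4.3 Audited Bandit Approach

We now wrap an arbitrary algorithm BASE. The wrapper first finds a set that is nearly optimal under $D^I$. It then audits the catalog with certificates, and hands control to BASE if the audit passes.

Fix $\alpha<\beta<\gamma_r$, take $K$ from Lemma 1, and put $\epsilon=(1-\alpha/\beta)/6$. Let $\eta\le e^{-3}$ be the reciprocal of an integer, sufficiently small in terms of $\alpha,\beta,r$. Let $\mathcal Q_S$ consist of the certificates for $S$ whose coefficients are multiples of $\eta$ in $[-K,K]$. It contains $\sum_{a\in S}x_a$. Set
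$$\theta=\frac{\eta k}n,\qquad L=\ln\!\big(6Tn^k(2K/\eta+1)^{k^r}\big),\qquad M=\Big\lceil\frac L{\eta^2}\Big\rceil,$$
$$\Gamma=\Big\lceil\frac{4K^2(2/\eta)^r\Phi}{1-\beta}\Big\rceil,\qquad \sigma=\frac\eta\Gamma.$$
Constants in $O(\eta)$ below depend only on $\alpha,\beta,r$.

A *probe* gives each article an independent uniform mark $\omega_a\in[0,1]$. It displays $B=\{a:\omega_a\le\theta\}$ in increasing order of marks. For nonempty $A$, define the following statistic.

- All clicks: $\xi_A=\big(\frac{1-\theta}\theta\big)^{|A|}\,\mathbf 1[\text{the set of clicks is exactly }A]$.
- First click: with $a=\min A$,
$$\xi_A=\tfrac2\theta\,\mathbf 1[\text{the first click is }a,\ \omega_a>\theta/2]\prod_{b\in A\setminus\{a\}}\big(1-\tfrac2\theta\mathbf 1[\omega_b\le\theta/2]\big).$$
- One bit: $\xi_A=-\mathbf 1[\text{click}]\prod_{b\in A}\big(1-\frac1\theta\mathbf 1[\omega_b\le\theta]\big)$.

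For a certificate $Q$, put $G_Q=\mathbf 1[\text{click}]+\sum_Ac_A\xi_A$. If $|B|>k$, the probe instead displays nothing and $G_Q=0$.

**Lemma 3.** *Let $k\ge r$, $|S|\le k$ and $Q\in\mathcal Q_S$. For every $D$,*
$$|G_Q|\le\Gamma,\qquad E\,G_Q\ge f(S)-O(\eta)\,\mathrm{opt}.$$
*If $D$ is independent and $\mathrm{opt}\le\beta$, then also*
$$E\,G_Q\le E\,Q(X)+O(\eta)\,\mathrm{opt},\qquad E\,G_Q^2\le\Gamma\,\mathrm{opt}.$$

*Proof.* First suppose that lists of any length could be shown, and fix a user $x\ne0$. In each model $E[\xi_A\mid x]=w(x)x^A$, for a weight with $(1-\theta)^{|x|}\le w(x)\le1$:

- With all clicks this is immediate, and $w(x)=(1-\theta)^{|x|}$.
- With one bit, the product has mean zero, so we may replace $-\mathbf 1[\text{click}]$ by $\mathbf 1[\text{no click}]$. An irrelevant article in $A$ then contributes an independent factor of mean zero. If all of $A$ is relevant, the product is 1 when there is no click. Again $w(x)=(1-\theta)^{|x|}$.
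- With first click, condition on $\omega_a=y$. The same cancellation gives $w(x)=\frac2\theta\int_{\theta/2}^\theta(1-y)^{|x|-1}dy$.

Thus $E[G_Q\mid x]=1-(1-\theta)^{|x|}+w(x)Q(x)$, and so
$$\max_{a\in S}x_a\le E[G_Q\mid x]\le\theta|x|+Q(x).\tag{10}$$
This also holds for $x=0$.

Next we bound the effect of discarding long lists. In each model
$$|\xi_A|\le\mathbf 1[\text{click}]\prod_{a\in A}\big(1+\tfrac2\theta\mathbf 1[a\in B]\big),$$
and the product has mean at most $3^r$. Given the marks, a click has probability at most $|B|\,\mathrm{opt}$. The count $m=|B\setminus A|$ is independent of the product. It satisfies
$$|B|\,\mathbf 1[|B|>k]\le(r+1)\,\eta^{k-r+1}(2/\eta)^m,\qquad E(2/\eta)^m\le e^{2k}.$$
Sum over $A$, using $A=\emptyset$ for the click indicator. The mean of $G_Q$ changes by at most
$$K(k^r+1)3^r(r+1)e^{2k}\eta^{k-r+1}\,\mathrm{opt}.$$
This is $O(\eta)\,\mathrm{opt}$ uniformly in $k\ge r$, because $\eta\le e^{-3}$. With (10), it proves the lower bound on $E\,G_Q$.

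Each $|\xi_A|$ is at most $(2/\theta)^r$. The number of nonzero terms is at most $1$, $k^{r-1}$ and $k^r$ in the three models respectively. So $|G_Q|\le1+K(2/\eta)^r\Phi\le\Gamma$.

Now let $D$ be independent with $\mathrm{opt}\le\beta$. Every set $S$ of at most $k$ articles satisfies
$$\sum_{\emptyset\ne A\subseteq S}p^A=\prod_{a\in S}(1+p_a)-1\le\frac{f(S)}{1-f(S)}\le\frac{\mathrm{opt}}{1-\beta}.\tag{11}$$
Applying this to the $k$ largest marginals gives $\theta E|X|\le\eta\,\mathrm{opt}/(1-\beta)$. With (10), this proves the upper bound on $E\,G_Q$.

Finally, consider the second moment of $\mathbf 1[|B|\le k]\sum_Ac_A\xi_A$.

- With all clicks, the terms have disjoint supports. The second moment is at most $K^2\theta^{-r}\sum_Ap^A$.
- With first click, group the terms by $a=\min A$. The groups have disjoint supports. Bound the indicator in each group by $X_a\mathbf 1[\theta/2<\omega_a\le\theta]$. The remaining products are orthogonal and independent of this factor, which gives $K^2k^{r-1}(2/\theta)^r\sum_{a\in S}p_a$.
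- With one bit, a click has probability at most $\mathrm{opt}$ given marks with $|B|\le k$. The products are orthogonal, which gives $K^2k^r\theta^{-r}\,\mathrm{opt}$.

By (11), each bound is at most $\Gamma\,\mathrm{opt}/4$. The click indicator has second moment at most $\mathrm{opt}\le\Gamma\,\mathrm{opt}/4$. Hence $E\,G_Q^2\le\Gamma\,\mathrm{opt}$. □

**Algorithm 1: Audited Bandit**

1. Show each article alone, and combine the $n$ responses into one synthetic user. Repeat until some set $\hat S$ of at most $k$ articles satisfies $M$ synthetic users. Let $\ell$ be the number of synthetic users, and put $v=M/\ell$.
2. Show $\hat S$ to $\ell$ users and record its click frequency $\hat f$. Run $\Gamma\ell$ probes, and let $U_Q$ be their average of $G_Q+\sigma G_Q^2$. Put $U=\min\{1,\ \max_{1\le|S|\le k}\min_{Q\in\mathcal Q_S}U_Q\}$.
3. The audit *passes* if $\hat f\ge(1-\epsilon)v$ and $\alpha U\le(1-5\epsilon)v$. If it fails, run UCB1 for the remaining rounds, with each feasible set as an arm.
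4. If it passes, put $\tau=(1-3\epsilon)v$ and start a balance at 0. In each remaining round:
   - If the balance is nonnegative, let BASE play, and add $\mathbf 1[\text{click}]-\tau$ to the balance.
   - Otherwise show $\hat S$, and add $\epsilon v$ to the balance.

**Theorem 2.** *Let $0<\alpha<\gamma_r$ and $n\ge k\ge r$. In each feedback model, Algorithm 1 has $\mathrm{Short}_\alpha(T)=O(\log T)$ for every fixed $D$. On every independent $D$, and for every $T$,*
$$\mathrm{Reg}(T)\le2\,\mathrm{Reg}_{\mathrm{BASE}}(T)+C\,(n+\Phi)(\ln T+k\ln n+k^r),$$
*where $C$ depends only on $\alpha$ and $r$.*

*Proof.* We show that a passed audit is reliable for every $D$, and that independent instances pass. We then analyze the balance. Assume $\mathrm{opt}>0$. For the analysis, let steps 1 and 2 finish even if the horizon ends first.

**Cost of the audit.** Synthetic users have law $D^I$, so (1) gives $E\ell\le2M/\mathrm{opt}$. Steps 1 and 2 take $(n+1+\Gamma)\ell$ rounds, each losing at most $\mathrm{opt}$. Their regret is at most $2M(n+1+\Gamma)$, which is within the stated bound.

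**Concentration.** A Bernoulli variable $y$ with mean $\mu$ satisfies
$$E\exp\big(\pm z(y-\mu)-z^2\mu\big)\le1\qquad(0\le z\le1).\tag{12}$$
Take $z=\eta$ and use the maximal inequality for nonnegative supermartingales. Each side of the following bounds then fails with probability at most $e^{-L}$:
$$|\mathrm{freq}(S)-f^I(S)|\le\eta(f^I(S)+v),\qquad|\hat f-f(\hat S)|\le\eta(f(\hat S)+v).\tag{13}$$
Here $\mathrm{freq}(S)$ is the fraction of the $\ell$ synthetic users satisfied by $S$.

For $|y|\le1/2$ we have $e^{-y-y^2}\le1-y$ and $e^{y+y^2}\le1+y+5y^2$. Apply these to $y=\sigma G_Q$, conditionally on $\ell$, and note that $L/(\sigma\Gamma\ell)\le\eta v$. By Markov's inequality, each side of
$$E\,G_Q-\eta v\le U_Q\le E\,G_Q+5\sigma E\,G_Q^2+\eta v\tag{14}$$
fails with probability at most $e^{-L}$. So (13) and (14) hold for all $S$ and $Q$, except with probability $1/T$. The exception contributes at most 1 to the regret and to the shortfall. We assume from now on that they hold.

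**A passed audit is reliable.** Apply Lemma 3 and (14) to an optimal set. This gives $U\ge(1-O(\eta))\mathrm{opt}-\eta v$. If the audit passes and $\eta$ is small, this and (13) give
$$\alpha\,\mathrm{opt}\le\tau-\epsilon v,\qquad f(\hat S)\ge\tau+\epsilon v.\tag{15}$$

**Independent instances pass.** Here $f^I=f$ and $\max_S\mathrm{freq}(S)=\mathrm{freq}(\hat S)=v$. By (13), each of $\mathrm{opt}$, $f(\hat S)$ and $\hat f$ is $(1\pm O(\eta))v$.

If $\mathrm{opt}>\beta$, then $U\le1<\mathrm{opt}/\beta$. Otherwise, take the certificate of Lemma 1 for each $S$ and round its coefficients up to multiples of $\eta$. It remains a certificate, and by (11) its mean rises by $O(\eta)\,\mathrm{opt}$. Lemma 3 and (14) give $U\le\mathrm{opt}/\beta+O(\eta)v$.

In both cases $\alpha U\le(1-6\epsilon+O(\eta))v$. For small $\eta$ the audit therefore passes, and $\mathrm{opt}-f(\hat S)\le\epsilon v$.

**The balance.** Suppose step 4 gives $T_1$ rounds to BASE, with lists $S_t$ and click indicators $y_t$, and $T_2$ rounds to $\hat S$. Put
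$$H^\pm=\max_{0\le j\le T_1}\Big(\pm\sum_{t\le j}(y_t-f(S_t))-\epsilon vj\Big).$$
By (15), $f(S_t)\le v/\alpha$. So (12) with $z=\epsilon\alpha$ and the maximal inequality give $\Pr[H^\pm\ge b]\le e^{-\epsilon\alpha b}$. Hence $EH^\pm\le1/(\epsilon\alpha)$.

The balance never falls below $-1$, so $\sum_ty_t\ge\tau T_1-\epsilon vT_2-1$. By (15),
$$\sum_{t\le T_1}f(S_t)+T_2f(\hat S)\ge(\tau-\epsilon v)T_1+\tau T_2-1-H^+\ge\alpha\,\mathrm{opt}\,(T_1+T_2)-1-H^+.$$
Step 4 thus adds $O(1)$ to the shortfall. If the audit fails, UCB1 has regret $O(\log T)$ on any fixed instance (Auer, Cesa-Bianchi, and Fischer 2002). This proves the shortfall bound.

For the regret bound, note that the balance is negative just before the last display of $\hat S$. Since $\tau\le\mathrm{opt}-\epsilon v$, this gives
$$\epsilon vT_2\le1+\max_{0\le j\le T_1}\sum_{t\le j}(\tau-y_t)\le1+\sum_{t\le T_1}(\mathrm{opt}-f(S_t))+H^-.$$
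On an independent instance each display of $\hat S$ loses at most $\epsilon v$. The rounds given to BASE form a prefix of an ordinary run of BASE. Step 4 therefore has regret at most $2\,\mathrm{Reg}_{\mathrm{BASE}}(T)+O(1)$. □

The endpoint $\alpha=1-1/e$ can be included with $r=1$. For $k\ge2$, take $\beta=1-(1-1/k)^k$ and $Q=\sum_{a\in S}x_a$. Under independence, $y=E\,Q$ satisfies $f(S)\ge1-(1-y/k)^k$. So $f(S)\le\beta$ forces $y\le1$, and concavity gives $y\le f(S)/\beta$. This is the conclusion of Lemma 1. Theorem 2 then holds with $C$ depending on $k$, and the coefficient of $\ln T$ is linear in $n$.

## 5 Evaluating the Exponent

It remains to locate the thresholds. We use one published estimate.

**Theorem (Even et al. 1998).** *There are absolute constants $C_0,c_0>0$ such that any $r$-wise independent events $E_i$ satisfy $|\Pr[\bigcap_iE_i]-\prod_i\Pr[E_i]|\le C_02^{-c_0r}$.*

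**Theorem 3.** *(a) $\gamma_1=1-1/e$ and $\gamma_3=1-1/e^2$.*

*(b) $2^{-r-1}\le1-\gamma_r\le2^{-\Omega(r)}$.*

*(c) For every odd $r$, $\gamma_r=\gamma_{r+1}<\gamma_{r+2}$.*

*Proof.* (a) If a variable on the positive integers shares its first $r$ moments with $N_\lambda$, then $u_r(\lambda)=1$. The constant 1 shows that $u_1(1)=1$. The variable equal to 1 with probability $2/3$ and to 4 otherwise has moments $2,6,22$, so $u_3(2)=1$. These give the upper bounds.

For the lower bounds, use $q(j)=j$ and $q(j)=1+(j-1)(1-j/(\lambda+2))^2$. They give $u_1\le\min\{1,\lambda\}$ and $u_3\le\min\{1,2\lambda/(\lambda+2)\}$. The function $(1-e^{-\lambda})/\lambda$ is decreasing. So is $(1-e^{-\lambda})(1/\lambda+1/2)$, whose derivative is $(e^{-\lambda}(1+\lambda+\lambda^2/2)-1)/\lambda^2$. The resulting bounds on the ratio are therefore smallest at $\lambda=1$ and $\lambda=2$ respectively.

(b) Take $r+1$ fair bits conditioned to have odd parity. They are $r$-wise independent and never all zero. By (3), $\gamma_r\le1-2^{-r-1}$.

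Conversely, Lemma 2 and the theorem of Even et al. give $u_r(\lambda)\le1-e^{-\lambda}+C_02^{-c_0r}$. This bounds the ratio for $\lambda\ge1$. For $\lambda<1$ and odd $r$, the Bonferroni polynomial $\sum_{i=1}^r(-1)^{i-1}\binom ji$ gives $u_r(\lambda)\le1-e^{-\lambda}+\lambda^{r+1}/(r+1)!$, while $1-e^{-\lambda}\ge\lambda/2$. Even $r$ follows by monotonicity.

(c) Let $q$ be admissible, of degree exactly $r+1$, with mean below 1. Then $q-1$ has even degree, a positive leading coefficient, and a negative value at 0. So it has a root $-z<0$. Write $q(j)-1=(1+j/z)\tilde q(j)$. Then $1+\tilde q$ is admissible, has degree $r$, and is at most $q$ on the nonnegative integers. Hence $u_{r+1}=u_r$.

For strictness, note that compactness makes each $u_s$ lower semicontinuous and its defining infimum attained. It is also upper semicontinuous, being an infimum of continuous functions. The ratio $(1-e^{-\lambda})/u_{r+2}(\lambda)$ tends to 1 as $\lambda\to0$ or $\infty$. Since $\gamma_{r+2}<1$, the ratio attains its minimum at some $\lambda$.

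Suppose $\gamma_r=\gamma_{r+2}$. Then $u_r(\lambda)=u_{r+2}(\lambda)$ and $1-e^{-\lambda}\le\gamma_r$. For every $\lambda'<\lambda$ we have $u_r(\lambda')\le(1-e^{-\lambda'})/\gamma_r<1$. Normalizing and letting $\lambda'\uparrow\lambda$ yields a polynomial $q$ attaining $u_r(\lambda)$ with $q(0)=0$.

The polynomial $1+(q(j)-1)(1-zj+z^2j^2)$ is admissible and has degree at most $r+2$. For small $z>0$ its mean is below that of $q$, because $E[N_\lambda(q(N_\lambda)-1)]>0$. This is a contradiction. □

**Corollary 1.** *Let $\alpha\in(1-1/e,1)$ differ from every threshold, and let $r$ satisfy $\gamma_{r-1}<\alpha<\gamma_r$. Then $r$ is odd, $r\ge3$, and $r=\Theta(\log\frac1{1-\alpha})$. For $k\ge k_0(\alpha)$ and $n\ge k^2$,*
$$\sup_{D\text{ independent}}\ \inf_{\alpha\text{-robust algorithms}}\ \limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}=\Theta(\Phi),$$
*with constants depending only on $\alpha$. Every odd $r\ge3$ occurs for an interval of $\alpha$.*

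*Proof.* Combine Theorems 1–3. For the upper bound, let BASE display an optimal set for $D$, and note that $n\le\Phi$. □

The lower bound thus holds even for a learner that has been told which independent instance to expect. Theorem 2 needs no such knowledge: with all clicks, BASE can be IBA itself.

## 6 Conclusion

Fast learning under independence can be combined with a $1-1/e$ guarantee for arbitrary tastes, although IBA does not achieve this. For large $k$, any larger constant forces regret at least cubic in $n$. Away from the thresholds and for $n\ge k^2$, we found the asymptotic price up to constant factors. Seeing only the first click multiplies it by $k^{r-1}$, and seeing only one bit multiplies it by $k^r$.

We have not determined the price for small $k$, for $n<k^2$, or exactly at the thresholds above $1-1/e$. It would also be useful to know the price when the favorable instances are mixtures of a few independent populations.
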